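# Decentralized Stochastic Control under Frequent Information Sharing: Exact First-Order Cost, Reduction to Static Gaussian Teams, and Optimal Sharing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Team problems with periodic or delayed information sharing reduce to centralized Markov decision processes. The actions of these processes are functions, and explicit solutions are rare outside linear-quadratic-Gaussian models. We solve such problems to first order in the sharing period, in terms of the centralized solution, for nonlinear partially observed diffusions. We assume a finite horizon, bounded smooth coefficients, control-affine dynamics, a positive definite quadratic action cost, white measurement noise, and action sets large enough not to bind. We do not assume convexity, uniqueness of the optimum, or a smooth value function. Uniformly over all deterministic patterns that deliver every measurement to every agent within time $h$, the optimal team cost equals the centralized optimal cost plus an explicit $O(h)$ term, up to $o(h)$. This term is an integral of values of static Gaussian teams, built from the volatility of a centralized optimal control. It is attained by policies that are affine in the recent measurements. We obtain closed forms for sampled models with delayed and $K$-step periodic sharing. We also find the optimal overhead when each sharing has a small price and its time is chosen at the previous sharing.

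## 1 Problem Description

A team of $N$ agents controls a hidden state $x_t$ over $[0,T]$. Agent $i$ chooses $u^i_t\in\mathbb U^i\subset\mathbb R^{m_i}$, and $u=(u^1,\dots,u^N)\in\mathbb R^m$. The state and the stacked measurements $Y_t\in\mathbb R^p$ satisfy

$$dx_t=\big(b(x_t)+B(x_t)u_t\big)dt+\sigma(x_t)\,dW_t,\qquad dY_t=g(x_t)\,dt+dV_t,\quad Y_0=0. \tag{1}$$

Here $W$ and $V$ are standard Brownian motions, $x_0$ has an arbitrary known law, and the three are independent. The team minimizes the expectation of

$$\mathsf C=\int_0^T c(x_t,u_t)\,dt+\ell_T(x_T),\qquad c(x,u)=\ell(x)+q(x)\cdot u+\tfrac12u^\top Ru .$$

The following is assumed throughout.

**Assumption 1.1.**

(i) The functions $b,B,\sigma,g,\ell,q,\ell_T$ are $C^2$ and are bounded together with their first two derivatives. The matrix $R$ is symmetric positive definite.

(ii) Each $\mathbb U^i$ is compact and contains the ball of radius $M_0+1$ about the origin. Here $M_0$ is the constant of Theorem 3.1, which depends only on $T$ and the data in (i).

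The matrix $\sigma$ may be degenerate. We define the closed loop by a change of measure, as in [20].

**Definition 1.1.** A *control* consists of a filtration $(\mathcal G_t)$ satisfying the usual conditions under a probability $P_0$, a $\mathcal G$-Brownian motion $Y$, and a bounded $\mathcal G$-progressive $\mathbb R^m$-valued process $u$. Take $(x_0,W)$ independent of $\mathcal G_T$, solve the state equation, and set

$$L_t=\exp\Big(\int_0^tg(x_s)\cdot dY_s-\tfrac12\int_0^t|g(x_s)|^2ds\Big),\qquad P=L_TP_0,\qquad J(u)=E[\mathsf C].$$

Equation (1) holds under $P$. The control is *strict* if $\mathcal G$ is the augmented filtration $\mathcal Y$ of $Y$. Let $J^*$ be the infimum of $J$ over all controls. A control is *optimal* if it attains $J^*$.

### 1.1 Various information structures

**Definition 1.2.** An *information structure* $H$ is a deterministic Borel family of orthogonal projections $H_i(s,t)$ of $\mathbb R^p$, for $i\le N$ and $0\le s\le t\le T$. At time $t$, Agent $i$ knows the process $\big(\int_0^{t'}H_i(s,t)\,dY_s\big)_{t'\le t}$. The structure has *age at most $h$* if $H_i(s,t)=\mathrm{Id}$ whenever $s\le t-h$.

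A *policy* is a strict control such that, for almost every $t$, each $u^i_t$ lies in $\mathbb U^i$ and is a.s. a function of what Agent $i$ knows at time $t$. The infimum of $J$ over policies is $J_H$.

Common sensors and correlated noises are covered, after whitening. In the main examples $Y=(Y^1,\dots,Y^N)$, and $Y^j$ is the sensor of Agent $j$.

- **(a) General ages.** Agent $i$ knows $Y^j$ up to time $t-d_{ij}(t)$, where $0\le d_{ij}(t)\le\min(t,h)$.
- **(b) Period $h$ or delay $h$.** Each agent sees its own sensor at once. It knows the others up to the last multiple of $h$, or up to $t-h$, respectively.
- **(c) Sampled models.** Actions are held constant on each $[k\Delta,(k+1)\Delta)$. The $k$th measurement of Agent $i$ is the path of increments of $Y^i$ over $[(k-1)\Delta,k\Delta]$. At step $k$ an agent knows its own measurements up to index $k$. It knows the others up to index $K\lfloor k/K\rfloor-1$ under *$K$-step periodic sharing*, and up to index $k-D$ under *$D$-step delayed sharing*.

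With path segments of $x$ as states, (c) is a finite horizon case of the standard Borel model of [1]. The choice $K=D=1$ is one-step delayed sharing. In general these structures are not partially nested: an action affects the other agents' measurements before they learn the data behind it.

## 2 Literature Review and Contributions

### 2.1 Literature review

Witsenhausen showed that signaling can make linear policies suboptimal even in linear-quadratic-Gaussian (LQG) teams [2]. He also proposed a separation structure for delayed sharing [3], which holds for one-step delay and can fail for longer delays [4]. Periodic sharing was treated in [5], and general partial history sharing in [6]. Mrani-Zentar and Yüksel [1], our starting point, carried the one-step delayed and $K$-step periodic reductions to standard Borel spaces. They studied weak-Feller regularity, existence and finite approximations.

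These results leave an optimization over function-valued actions. They do not say what the optimal functions look like, or how the cost depends on the sharing pattern.

Explicit answers are known mainly for LQG models. Radner [7] solved the static case, and [8] expresses the team gains as projections of the centralized gains. Dynamic solutions under nestedness include [9, 10]. Small communication delays in linear systems are studied in [11], the freshness of information in [12, 13], and the joint design of communication and control in [14].

For nonlinear decentralized diffusions, [15] gives optimality conditions, and [16] proves existence and near optimality of time discretizations. A single controller with delayed information is studied in [17].

The closest asymptotic results concern one fully informed controller. Discrete hedging errors are governed by the volatility of the continuous hedge [18], and adaptive rebalancing reduces them [19]. For jump models, Zhong [24] finds the leading cost of holding actions fixed, including a selection among tied optimal actions. We know of no earlier exact expansion for nonlinear, partially observed teams with non-classical information.

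We use the wide-sense controls of Fleming and Pardoux [20] and the variational calculus behind the partially observed maximum principle [21]. Step 3 in the proof of Theorem 3.1 adapts the extremality argument of Jacod and Yor [22].

### 2.2 Main contributions

All results are under Assumption 1.1.

1. **Exact cost of decentralization.** Theorem 3.2 determines $J_H-J^*$ up to $o(h)$, uniformly over structures of age at most $h$. The lower bound applies to all measurable policies. Thus signaling gains nothing at first order over the policies in item 2.
2. **Asymptotically optimal policies.** The agents follow a delayed centralized control and add Radner's linear correction based on their recent measurements.
3. **Closed forms.** As $\Delta\to0$, $K$-step periodic sharing costs as much as a delay of $(K+1)/2$ steps. If $R$ is block diagonal, the first-order loss of a centralized optimum is a weighted sum of ages of information (Corollary 4.1).
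4. **Optimal sharing times.** If each sharing costs $\lambda$ and is scheduled at the previous one, the optimal overhead is $\sqrt\lambda$ times an explicit constant, up to $o(\sqrt\lambda)$ (Theorem 4.1).

The lower bound is the main difficulty. The problem is not convex, and the policies that compete at level $h$ can oscillate in step with the sharing schedule. We improve an arbitrary policy by a fast perturbation that is almost orthogonal to everything the agents can implement. We then show that oscillations cannot reduce the gain, because every centralized optimum is driven by the innovations alone.

### 2.3 Notation and Preliminaries

Expectations $E$ are under the measure $P$ of the control being discussed, and $E_0$ is expectation under $P_0$. For $\mathbb R^m$-valued processes let

$$(v,w)=E\int_0^Tv_t^\top Rw_t\,dt,\qquad \|v\|^2=(v,v),\qquad \|v\|_*^2=E\sup_{t\le T}\Big|\int_0^tv_s\,ds\Big|^2 .$$

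The space $\mathbb M=\mathbb R^{m\times p}$ carries the inner product $\langle F,F'\rangle=\operatorname{tr}(F^\top RF')$. For $\mathbb M$-valued processes, $\|F\|^2=E\int_0^T\langle F,F\rangle dt$. We write $F^i$ for the rows of Agent $i$ and $F_j$ for the columns of sensor $j$.

Constants in $\lesssim$ and $O(\cdot)$ depend only on the model and on the bounds of the controls involved. Subscripts indicate further dependence.

We use the following standard facts from filtering [23]. Let $\hat g_t=E[g(x_t)\mid\mathcal G_t]$. The innovation $I=Y-\int\hat g\,dt$ is a $(\mathcal G,P)$-Brownian motion. The density of $P$ on $\mathcal G_t$ is $\bar L_t=\exp(\int_0^t\hat g\cdot dY-\frac12\int_0^t|\hat g|^2ds)$. For a strict control, $\hat g$ is an Itô process with bounded coefficients, by the Kushner–Stratonovich equation.

An *$(\varepsilon,\Theta)$-step process* is an $\mathbb M$-valued process $\theta$, bounded by $\Theta$, which equals a $\mathcal G_{(k-1)\varepsilon}$-measurable variable $\theta_k$ on each $[k\varepsilon,(k+1)\varepsilon)$. We require that $T/\varepsilon$ is an integer and that $\theta$ vanishes on the first and last intervals. Every progressive process bounded by $\Theta$ is a $\|\cdot\|$-limit of such processes as $\varepsilon\to0$, as one sees by taking lagged averages.

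## 3 First-Order Reduction to the Centralized Problem and Static Teams

### 3.1 The centralized problem

**Lemma 3.1.** To every control $u$ one can associate a $\mathcal G$-semimartingale

$$a_t=a_0+\int_0^t\mu_s\,ds+M_t,\qquad M_t=\int_0^t\Sigma_s\,dI_s+M_t^\perp, \tag{2}$$

where $M^\perp$ is a martingale with $M^\perp_0=0$ and $[M^\perp,I]=0$, such that the following hold.

(i) $\|\mu\|^2+E|M_T|^2+\sup_tE|a_t|^4\lesssim1$.

(ii) For every bounded $\mathcal G$-progressive $v$,

$$J(u+v)=J(u)+(u-a,v)+\tfrac12\|v\|^2+O\big(\|v\|\,\|v\|_*\big). \tag{3}$$

The measures $P$ of $u$ and $u+v$ differ by $O(\|v\|_*)$ in total variation.

(iii) If $v$ is progressive and $E[v_t\mid\mathcal G_{(t-2h)^+}]=0$ for almost every $t$, then $\|v\|_*\lesssim\sqrt h\,\|v\|$.

**Proof.** See Section 6.1.

Thus $J$ behaves like a convex quadratic along rapidly oscillating perturbations, although it need not be convex.

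**Theorem 3.1.** An optimal control exists. There is a constant $M_0$, depending only on $T$ and the data in Assumption 1.1(i), such that every optimal control satisfies $u=a$ almost everywhere, $|a|\le M_0$, and $M^\perp=0$.

**Proof.** See Section 6.3.

We identify an optimal control with its continuous version, so that $du=\mu\,dt+\Sigma\,dI$. We call $\Sigma$ its *volatility*.

### 3.2 The static teams and the main theorem

For $s\le t$, define the subspace of implementable gains

$$\mathcal K_{s,t}=\{F\in\mathbb M: F^i=F^iH_i(s,t)\text{ for all }i\}.$$

Let $\Pi_{s,t}$ be the orthogonal projection onto it, and let $\Pi_{s,t}^\perp=\mathrm{Id}-\Pi_{s,t}$.

This projection solves a static team. Let $\xi$ be standard Gaussian, let Agent $i$ observe $H_i(s,t)\xi$, and let the cost of the joint decision $\gamma$ be $(\gamma-F\xi)^\top R(\gamma-F\xi)$. By [7], the optimal decision is $(\Pi_{s,t}F)\xi$ and the value is $|\Pi^\perp_{s,t}F|^2$.

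For a bounded measurable function $A$ on $[0,T]$, with values in the positive semidefinite operators on $\mathbb M$, set

$$\kappa(A)=\inf_{u\text{ optimal}}\ \frac12E\int_0^T\langle\Sigma_s,A(s)\Sigma_s\rangle\,ds,\qquad A_H(s)=\int_s^T\Pi^\perp_{s,t}\,dt .$$

Let $\mathcal A$ be the set of such $A$ with $A\le\mathrm{Id}$. We give it the weak* topology, which is that of uniform convergence of $\int_0^\cdot A\,ds$. It is compact, and $A_H/h\in\mathcal A$ when $H$ has age at most $h$.

Given an optimal control $u$ and a step process $\theta$, define

$$\hat u_t=u_{r}+\int_{r}^t(\Pi_{s,t}\theta_s)\,dY_s,\qquad r=r(t)=h\,(\lfloor t/h\rfloor-1)^+ . \tag{4}$$

An agent omits its component of the integral if that component has norm greater than $1$. Hence $\hat u^i_t\in\mathbb U^i$.

**Theorem 3.2.** Under Assumption 1.1 the following hold.

(i) The infimum in $\kappa(A)$ is attained, and $\kappa$ is continuous on $\mathcal A$.

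(ii) As $h\to0$,

$$\sup_{H\text{ of age at most }h}\big|J_H-J^*-\kappa(A_H)\big|=o(h).$$

(iii) Let $\delta>0$. For all sufficiently small $h$ and all $H$ of age at most $h$, some policy of the form (4), with its external randomness fixed as in Lemma 3.2, costs at most $J_H+\delta h$.

Taking $H_i\equiv\mathrm{Id}$ shows that $J^*$ is also the infimum over strict controls. When there are several centralized optima, the cost is determined by one that is cheapest to decentralize.

### 3.3 The upper bound

**Lemma 3.2.** Let $u$ be optimal, let $\theta$ be an $(\varepsilon,\Theta)$-step process, and let $H$ have age at most $h\le\min(1,\varepsilon/2)$. Then

$$J_H\le J(\hat u)\le J^*+\frac12E\int_0^T\langle\Sigma,A_H\Sigma\rangle\,ds+h\|\theta-\Sigma\|^2+O_\Theta(h^{3/2}).$$

The bound on $J(\hat u)$ also holds if $H(s,t)$ is a Borel function of $(s,t)$ and of $\theta$ on $[0,t]$.

**Proof.** *Step 1: The cost.* We have $(t-2h)^+\le r\le(t-h)^+$, so the integrand in (4) is $\mathcal G_r$-measurable. The integral has eighth moment $O_\Theta(h^4)$, so the omissions have norm $O_\Theta(h^2)$. By Theorem 3.1,

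$$\hat u-u=v+e,\qquad v_t=\int_r^t(\Pi_{s,t}\theta_s-\Sigma_s)\,dI_s,\qquad\|e\|=O_\Theta(h).$$

The decomposition $\Pi\theta-\Sigma=\Pi(\theta-\Sigma)-\Pi^\perp\Sigma$ is orthogonal, and $\Pi^\perp_{s,t}=0$ for $s\le t-h$. The Itô isometry therefore gives

$$\|v\|^2\le2h\|\theta-\Sigma\|^2+E\int_0^T\langle\Sigma,A_H\Sigma\rangle\,ds .$$

By Lemma 3.1(iii), $\|v+e\|_*=O_\Theta(h)$. Now apply (3) with $a=u$.

*Step 2: Fixing the randomness.* Let $\omega_k$ consist of $u_{kh}$ and the values of $\theta$ up to time $(k+2)h$. This finite-dimensional vector is $\mathcal G_{kh}$-measurable. Under $P_0$, the later increments of $Y$ are independent of $\mathcal G_{kh}$. Hence the law of $\omega_k$ given $(Y,\omega_0,\dots,\omega_{k-1})$ depends on $Y$ only through $Y_{[0,kh]}$.

We can therefore realize the joint law of $Y$ and $(\omega_k)$ with each $\omega_k$ a Borel function of $Y_{[0,kh]}$ and an independent seed. Since $J(\hat u)$ depends only on this law, some fixed seed gives a cost at most $J(\hat u)$.

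The result is a policy. Indeed, all agents know $Y_{[0,r]}$ at time $t$, and $(\Pi_{s,t}\theta_s)^i=(\Pi_{s,t}\theta_s)^iH_i(s,t)$. ∎

### 3.4 The lower bound

The next lemma allows a random base time, for use in Section 4.2.

**Lemma 3.3.** Let $u$ be a strict control with values in $\prod_i\mathbb U^i$, let $\Sigma$ be as in (2), and let $h\le1$. Suppose that for almost every $t$ there is a stopping time $r=r(t)\in[(t-h)^+,t]$ such that each $u^i_t$ is measurable with respect to $\mathcal Y_r$ and the process $\big(\int_r^{t'}H_i(s,t)\,dY_s\big)_{r\le t'\le t}$.

Let $F_{s,t}$, for $r(t)\le s\le t$, be jointly measurable, $\mathcal Y_{r(t)}$-measurable, bounded by $\Theta$, and orthogonal to $\mathcal K_{s,t}$. Then

$$J(u)-J^*\ge E\int_0^T\!\!\int_{r(t)}^t\Big(\langle\Sigma_s,F_{s,t}\rangle-\tfrac12|F_{s,t}|^2\Big)ds\,dt-O_\Theta(h^{3/2}).$$

**Proof.** Constants may depend on $\Theta$. Put $v_t=\int_r^tF_{s,t}\,dI_s$. Then $\|v\|\lesssim\sqrt h$ and $\|v\|_*\lesssim h$. Truncating $v$ at level $1$ changes it by $O(h^2)$ in norm. Applying (3) to the truncation gives

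$$J^*\le J(u)+(u,v)-(a,v)+\tfrac12\|v\|^2+O(h^{3/2}).$$

By (2) and the Itô isometry,

$$(a,v)=E\iint\langle\Sigma_s,F_{s,t}\rangle\,ds\,dt+O(h^{3/2}),\qquad\|v\|^2=E\iint|F_{s,t}|^2ds\,dt .$$

It remains to show that $(u,v)=O(h^{3/2})$. This is the term through which signaling could matter.

Fix $t$ and $i$, and write $H_i=H_i(s,t)$ and $D_s=(RF_{s,t})^i$. Orthogonality to $\mathcal K_{s,t}$ means that $D_sH_i=0$. Work under $P_0$, conditionally on $\mathcal Y_r$, and set

$$\xi=\int_r^tD_s\,dY_s,\qquad z=\int_r^tD_s\hat g_r\,ds,\qquad\chi=\int_r^t\hat g_r^\top H_i\,dY_s,\qquad\chi'=\int_r^t\hat g_r^\top(\mathrm{Id}-H_i)\,dY_s .$$

Since $\hat g$ has bounded Itô coefficients, we have, in conditional $L^2$,

$$\bar L_t/\bar L_r=1+\chi+\chi'+O(h),\qquad(Rv_t)^i=\xi-z+O(h^{3/2}).$$

The pair $(\xi,\chi')$ consists of integrals against $(\mathrm{Id}-H_i)\,dY$. It is therefore centered and independent of $(u_t^i,\chi)$. Also $E_0[\xi\chi']=z$. Consequently

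$$E_0\big[(1+\chi+\chi')\,u^i_t\cdot(\xi-z)\big]=-E_0[(1+\chi)u^i_t]\cdot z+E_0[u^i_t]\cdot z=-E_0[\chi u^i_t]\cdot z .$$

The last expression is $O(h^{3/2})$. Thus $E[u^i_t\cdot(Rv_t)^i\mid\mathcal Y_r]=O(h^{3/2})$. Sum over $i$ and integrate. ∎

The process $\Sigma$ in Lemma 3.3 belongs to the unknown policy. The next lemma replaces it by the volatility of an optimal control, even when it is tested against rapidly oscillating weights.

**Lemma 3.4.** Let $u^n$ be uniformly bounded controls with $J(u^n)\to J^*$, and let $\Sigma^n$ be as in (2). Let $A^n$ be progressive self-adjoint operators with $0\le A^n\le\mathrm{Id}$. Suppose that $\int_0^t(A^n-A)\,ds\to0$ uniformly in $(t,\omega)$, for some $A\in\mathcal A$.

Then there are a subsequence and an optimal control, with volatility $\Sigma$, that have the following property. For every progressive $\theta^\circ$ bounded by $\Theta$ and every $\delta>0$, there are $\varepsilon>0$ and $(\varepsilon,\Theta)$-step processes $\theta^n$ such that, for all large $n$,

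$$\Big|E\!\int\!\langle\Sigma^n,A^n\theta^n\rangle ds-E\!\int\!\langle\Sigma,A\theta^\circ\rangle ds\Big|\le\delta,\qquad\Big|E\!\int\!\langle\theta^n,A^n\theta^n\rangle ds-E\!\int\!\langle\theta^\circ,A\theta^\circ\rangle ds\Big|\le\delta .$$

**Proof.** See Section 6.4.

Take for $\theta^\circ$ a truncation of $\Sigma$ at a high level. Then for every $\delta>0$ there are step processes, with $\varepsilon$ and $\Theta$ independent of $n$, such that along the subsequence

$$\liminf_nE\int_0^T\Big(\langle\Sigma^n,A^n\theta^n\rangle-\tfrac12\langle\theta^n,A^n\theta^n\rangle\Big)ds\ \ge\ \frac12E\int_0^T\langle\Sigma,A\Sigma\rangle\,ds-\delta . \tag{5}$$

### 3.5 Proof of Theorem 3.2

*Step 1: Part (i).* Let $A^n\to A$ in $\mathcal A$. For a fixed optimal control, the integral defining $\kappa$ is weak* continuous. Hence $\limsup\kappa(A^n)\le\kappa(A)$.

Next take optimal controls $u^n$ that attain $\kappa(A^n)$ within $1/n$. The integrand on the left of (5) is at most $\frac12\langle\Sigma^n,A^n\Sigma^n\rangle$. Applying (5) along a subsequence that realizes the lower limit gives $\liminf\kappa(A^n)\ge\kappa(A)$. With $A^n\equiv A$, the same argument shows that the limiting control attains $\kappa(A)$. General $A$ follow by scaling.

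*Step 2: Parts (ii) and (iii).* By compactness of $\mathcal A$, it suffices to consider structures $H_n$ of age at most $h_n\to0$ with $A^n=A_{H_n}/h_n\to A$. By Step 1, $\kappa(A_{H_n})/h_n\to\kappa(A)$.

Apply Lemma 3.2 with a control attaining $\kappa(A)$. Let $n\to\infty$ and then $\theta\to\Sigma$. Policies of the form (4) then give

$$\limsup_n\,(J_{H_n}-J^*)/h_n\le\kappa(A).$$

Conversely, pass to a subsequence that realizes the lower limit, and choose policies with $J(u^n)\le J_{H_n}+h_n^2$. Then $J(u^n)\to J^*$, so (5) is available. Apply Lemma 3.3 with $r=(t-h_n)^+$ and $F_{s,t}=\Pi^\perp_{s,t}\theta^n_s$, which is allowed once $h_n\le\varepsilon$. Integrating first in $t$ gives

$$\frac{J(u^n)-J^*}{h_n}\ge E\int_0^T\Big(\langle\Sigma^n,A^n\theta^n\rangle-\tfrac12\langle\theta^n,A^n\theta^n\rangle\Big)ds-O_\Theta(\sqrt{h_n}).$$

By (5), the lower limit is at least $\kappa(A)-\delta$ for every $\delta>0$. ∎

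## 4 Periodic and Delayed Sharing, and Optimal Sharing Times

In this section each agent has its own sensor. Let $\Pi_\circ$ be the projection onto the block diagonal gains, which use only an agent's own sensor. Minimizing over each diagonal block gives

$$(\Pi_\circ F)^j_j=R_{jj}^{-1}(RF_j)^j,\qquad|\Pi_\circ^\perp F|^2=\sum_j\operatorname{tr}\Big(F_j^\top\big(R-R_{\cdot j}R_{jj}^{-1}R_{j\cdot}\big)F_j\Big).$$

Thus Agent $j$ makes its own response to a new measurement, and also compensates for the responses that the others cannot yet make. For an optimal control put

$$\kappa_0(u)=\|\Sigma\|^2,\qquad\kappa_1(u)=\|\Pi_\circ^\perp\Sigma\|^2 .$$

Minima over $u$ below range over optimal controls.

### 4.1 Closed forms

**Corollary 4.1.** Under Assumption 1.1 the following hold.

(i) The excess cost $J_H-J^*$ is $\frac h4\min_u\kappa_1(u)+o(h)$ for period $h$. It is $\frac h2\min_u\kappa_1(u)+o(h)$ for delay $h$.

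(ii) For fixed $K$ and $D$, as $\Delta\to0$, the optimal costs of the sampled models are

$$J^{\rm per}_{K,\Delta}=J^*+\frac\Delta4\min_u\big\{\kappa_0(u)+(K+1)\kappa_1(u)\big\}+o(\Delta),$$

$$J^{\rm del}_{D,\Delta}=J^*+\frac\Delta4\min_u\big\{\kappa_0(u)+2D\,\kappa_1(u)\big\}+o(\Delta).$$

(iii) If $R$ is block diagonal, then uniformly over ages $d_{ij}\le h$,

$$J_H=J^*+\frac12\min_u\sum_{i,j}\int_0^Td_{ij}(t)\,E\operatorname{tr}\big((\Sigma_t)_j^{i\top}R_{ii}(\Sigma_t)^i_j\big)\,dt+o(h).$$

**Proof.** (i) Here $A_H(s)$ is $\Pi^\perp_\circ$ times the waiting time until the increment at $s$ is shared. Divided by $h$, this waiting time converges weak* to $1/2$ and to $1$, respectively. Apply Theorem 3.2.

(ii) An increment is first unknown to everyone, for an average time $\Delta/2$. It is then known only to its owner, for an average time $(K+1)\Delta/2$ or $D\Delta$. Thus $A_H/\Delta$ converges weak* to

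$$\tfrac12\mathrm{Id}+\tfrac{K+1}2\Pi_\circ^\perp\qquad\text{or}\qquad\tfrac12\mathrm{Id}+D\,\Pi^\perp_\circ .$$

Holding actions constant restricts the policies, so the lower bound remains valid. Take $h=(K+1)\Delta$ or $h=(D+1)\Delta$. On each sampling interval, $r(t)$ and $\Pi_{s,t}$ do not depend on $t$, and $\Pi_{s,t}=0$ for $s$ inside that interval. Hence (4) is constant on it, and the upper bound remains valid too.

(iii) The operator $A_H(s)$ multiplies block $(i,j)$ by the length of $\{t\ge s:t-d_{ij}(t)<s\}$. The integrals of this multiplier and of $d_{ij}$ over any $[0,t']$ differ by at most $h^2$. The claim follows from the uniform continuity of $\kappa$ on $\mathcal A$. ∎

### 4.2 Choosing the sharing times online

Now each agent sees its own sensor continuously, and all measurements are shared at stopping times $0=\tau_0<\tau_1<\cdots$. Each $\tau_{k+1}$ must be $\mathcal Y_{\tau_k}$-measurable. The number $\nu$ of sharing times before $T$ must be finite. Let $J_\lambda$ be the infimum of $J(u)+\lambda E[\nu]$ over these rules and the corresponding policies.

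**Theorem 4.1.** Under Assumption 1.1, as $\lambda\to0$,

$$J_\lambda=J^*+\sqrt\lambda\ \inf_{u\text{ optimal}}E\int_0^T|\Pi_\circ^\perp\Sigma_s|\,ds+o(\sqrt\lambda).$$

The proof uses a local period close to $2\sqrt\lambda/|\Pi_\circ^\perp\Sigma_t|$. For comparison, optimizing a fixed period of order $\sqrt\lambda$ in Corollary 4.1(i) gives the constant $(T\min_u\kappa_1(u))^{1/2}$. By the Cauchy–Schwarz inequality, this is at least the constant above.

**Proof.** *Step 1: Upper bound.* Fix an optimal $u$, a number $\delta\in(0,1)$, and an $(\varepsilon,\Theta)$-step process $\theta$. Write $z_s=|\Pi_\circ^\perp\theta_s|+\delta$. On each $\varepsilon$-interval, share at its left endpoint and then with spacing $2\sqrt\lambda/z_s$. The age is at most $h=2\sqrt\lambda/\delta$. Use the control (4).

As $\lambda\to0$, pathwise and boundedly,

$$A_H/\sqrt\lambda\to\Pi_\circ^\perp/z\ \text{ weak*},\qquad\sqrt\lambda\,\nu\to\tfrac12\int_0^Tz_s\,ds .$$

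The measures of $u$ and $\hat u$ differ by $o(1)$ in total variation, by Lemma 3.1(ii). Step 2 of Lemma 3.2 applies equally to $J+\lambda E[\nu]$, and it produces an admissible sharing rule. That lemma therefore gives

$$\limsup_{\lambda\to0}\frac{J_\lambda-J^*}{\sqrt\lambda}\le E\int_0^T\Big(\frac{|\Pi_\circ^\perp\Sigma_s|^2}{2z_s}+\frac{z_s}2\Big)ds+\frac2\delta\|\theta-\Sigma\|^2 .$$

Let $\theta\to\Sigma$, and then $\delta\to0$.

*Step 2: Lower bound.* Take $\lambda=\lambda_n\to0$ realizing the lower limit, and choose rules and policies $u^n$ that are optimal within $\lambda$. By Step 1, $J(u^n)\to J^*$ and $\sqrt\lambda E[\nu]\lesssim1$.

Fix $\delta\in(0,1)$ and $h=\sqrt\lambda/\delta$. Add the multiples of $h$ as sharing times. The policies remain admissible. The new count $\nu'$ satisfies $\lambda\nu'\le\lambda\nu+\delta T\sqrt\lambda+\lambda$.

On a sharing interval $[\tau,\tau+l)$, cut off at $T$, put $w_s=(\tau+l-s)/l$. This process is progressive and has average $1/2$ on every interval. Lemma 3.4 thus applies to $A^n=w\Pi_\circ^\perp$ and $A=\frac12\Pi_\circ^\perp$. Use it with $\Theta=1$ and $\theta^\circ=\Pi_\circ^\perp\Sigma/|\Pi_\circ^\perp\Sigma|$, where $0/0=0$.

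In Lemma 3.3, let $r(t)$ be the last sharing time. Set

$$F_{s,t}=\frac{2\sqrt\lambda}{l}\,\Pi_\circ^\perp\theta^n_s\quad\text{if }l\ge\delta\sqrt\lambda,\qquad F_{s,t}=0\quad\text{otherwise}.$$

Then $|F|\le2/\delta$, and each interval contributes at most $\lambda$ to $\frac12\iint|F|^2$. The omitted intervals have expected total length at most $\delta\sqrt\lambda E[\nu']\lesssim\delta$. Since $\|\Sigma^n\|\lesssim1$, we obtain

$$\frac{J(u^n)-J^*+\lambda E[\nu']}{\sqrt\lambda}\ge2E\int_0^T\langle\Sigma^n,A^n\theta^n\rangle\,ds-O(\sqrt\delta)-O_\delta(\lambda^{1/4}).$$

For large $n$, the first term on the right is at least $E\int_0^T|\Pi_\circ^\perp\Sigma|\,ds-2\delta$. Let $n\to\infty$, and then $\delta\to0$. ∎

### 4.3 Example

The constant $\min_u\kappa_1(u)$ vanishes exactly when some optimal control has $\Sigma^i_j=0$ for all $i\ne j$. To see that it can be positive, let $B=0$. The optimal control is then $-R^{-1}E[q(x_t)\mid\mathcal Y_t]$, and the filtering equation gives

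$$\Sigma_t=-R^{-1}\operatorname{Cov}\big(q(x_t),g(x_t)\mid\mathcal Y_t\big).$$

This process is continuous. Hence $\kappa_1>0$ whenever $R^{-1}\operatorname{Cov}(q(x_0),g(x_0))$ has a nonzero off-diagonal block.

## 5 Conclusion

Under Assumption 1.1, a team with frequent sharing separates, to first order, into a centralized partially observed problem and a family of static Gaussian teams. The same decomposition determines the first-order cost of every deterministic sharing pattern and the optimal overhead of online scheduling.

The centralized problem must still be solved, and we give no rate for the $o(h)$ term. Finite action sets, binding constraints, infinite horizons, and sharing triggered by private measurements are not covered.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Let $\mathcal F_t$ be the usual augmentation of $\mathcal G_t\vee\sigma(x_0,W_{[0,t]})$. Write $f(x,u)=b(x)+B(x)u$, and let $\sigma_k$ be the columns of $\sigma$. Define

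$$d\Phi=D_xf(x,u)\Phi\,dt+\sum_kD\sigma_k(x)\Phi\,dW^k,\qquad\Phi_0=\mathrm{Id},\qquad\Psi=\Phi^{-1},$$

$$\alpha_t=\int_0^t\Phi_s^\top\nabla_xc(x_s,u_s)\,ds,\qquad\beta_t=\int_0^t\Phi_s^\top Dg(x_s)^\top dV_s,$$

$$\zeta_t=q(x_t)+B(x_t)^\top\Psi_t^\top\Big\{\alpha_T-\alpha_t+\Phi_T^\top\nabla\ell_T(x_T)+\mathsf C(\beta_T-\beta_t)\Big\}. \tag{6}$$

Set $a_t=-R^{-1}E[\zeta_t\mid\mathcal G_t]$.

*Step 1: Part (i).* Each coordinate of $\zeta_t$ is a finite sum of products $\xi S_t$ of the following kind. The variable $\xi$ has all moments. The process $S$ is an Itô process driven by $(W,V)$, and the suprema of $S$ and of its coefficients have all moments.

Put $X_t=E[\xi\mid\mathcal F_t]$. The integrand $k$ of the projection of $X$ on $(W,V)$ satisfies $\int_0^T|k|^2dt\le[X]_T$, which has all moments. By the product rule, $XS$ is a square-integrable martingale plus a drift with square-integrable density.

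Conditioning on $\mathcal G_t$ preserves this form, with the drift density replaced by its conditional expectation. The Kunita–Watanabe decomposition then gives (2). All bounds are uniform over controls with a given bound.

*Step 2: The perturbed state.* Primes refer to $u+v$, and $\delta$ denotes a difference. With $w_t=\int_0^tv\,ds$,

$$\int_0^tB(x_s)v_s\,ds=B(x_t)w_t-\int_0^t(dB(x_s))\,w_s .$$

The process $B(x_s)$ has bounded Itô coefficients. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give

$$E\sup_t|\delta x_t|^2\lesssim\|v\|_*^2 . \tag{7}$$

The first variation is $\eta_t=\Phi_t\int_0^t\Psi_sB(x_s)v_s\,ds$. The difference $\delta x-\eta$ solves the linearized equation with drift forcing $O(|\delta x|^2+|\delta x||v|)$ and diffusion forcing $O(|\delta x|^2)$. The $L^1$ form of BDG, applied on short intervals, together with $\|v\|_*\lesssim\|v\|$, gives

$$E\sup_t|\delta x_t-\eta_t|\lesssim\|v\|\,\|v\|_* . \tag{8}$$

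*Step 3: Part (ii).* We have $L_T'/L_T=e^\Lambda$, where $\Lambda=\int\delta g\cdot dV-\frac12\int|\delta g|^2dt$. Therefore

$$J(u+v)-J(u)=E[\delta\mathsf C]+E[\Lambda\mathsf C]+E[\Lambda\,\delta\mathsf C]+E[(e^\Lambda-1-\Lambda)\mathsf C'].$$

The costs are bounded. The variable $e^\Lambda-1-\Lambda$ is nonnegative and has mean $-E\Lambda\lesssim\|v\|_*^2$. Also $E\Lambda^2\lesssim\|v\|_*^2$ and $E|\delta\mathsf C|^2\lesssim\|v\|^2$. These estimates bound the last two terms and prove the total variation claim.

By (7), (8) and BDG, the first two terms equal, up to $O(\|v\|\|v\|_*)$,

$$E\Big[\int_0^T\big(\nabla_xc\cdot\eta+(Ru+q)\cdot v\big)dt+\nabla\ell_T\cdot\eta_T+\mathsf C\int_0^T(Dg\,\eta)\cdot dV\Big]+\tfrac12\|v\|^2 .$$

Substitute the formula for $\eta$ and integrate by parts. The expectation becomes $E\int_0^T(Ru+\zeta)\cdot v\,dt=(u-a,v)$.

*Step 4: Part (iii).* Split time into blocks of length $h$. The integrals of $v$ over blocks in a fixed residue class modulo $3$ are martingale differences. Their second moments sum to $O(h\|v\|^2)$, so Doob's inequality applies. The incomplete block contributes at most $\sum_kE(\int_{kh}^{(k+1)h}|v|\,dt)^2\lesssim h\|v\|^2$. ∎

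### 6.2 A compactness lemma

**Lemma 6.1.** Let $u^n$ be controls bounded by $\rho$, and let $A^n$ and $A$ be as in Lemma 3.4. Let $Z^n$ be the array of integrals $\int_0^\cdot A^n_e\,dY^l$, over all matrix entries $e$ and coordinates $l$.

Along a subsequence, $\mathsf X^n=(\int_0^\cdot u^n\,ds,Y,Z^n)$ converges in $P_0$-law to some $\mathsf X=(\int_0^\cdot u\,ds,Y,Z)$. In the augmented filtration of $\mathsf X$:

(i) $u$ is a control bounded by $\rho$, and $J(u)\le\liminf J(u^n)$.

(ii) $Z$ is a continuous $P_0$-martingale whose bracket has bounded density, and $[Z_{e,l},Y^{l'}]=\mathbb 1_{l=l'}\int_0^\cdot A_e\,ds$.

(iii) $E[\varphi(\mathsf X^n)]\to E[\varphi(\mathsf X)]$ for every continuous $\varphi$ of polynomial growth.

**Proof.** The first component is uniformly Lipschitz, and the others are martingales with uniformly bounded bracket densities. This gives tightness and bounds on all moments. The martingale relations and bracket bounds pass to the limit by uniform integrability. This proves (ii) and shows that $Y$ is Brownian. Backward difference quotients give a progressive version of $u$.

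The expectations in question depend only on the laws of the triples. Use a Skorokhod representation, and adjoin one independent pair $(x_0,W)$. The argument for (7), now under $P_0$, gives $x^n\to x$ uniformly in $L^2$.

Since $E_0|x^n_t-x^n_s|^2\lesssim|t-s|$, Riemann sums approximate $\int g(x^n)\cdot dY^n$ uniformly in $n$. Hence $L^n_T\to L_T$ in probability. The convergence holds in every $L^{k}$, because all moments are bounded. This proves (iii).

Finally, $u^n\to u$ weakly in $L^2[0,T]$ almost surely. The cost is bounded, and its quadratic term is weakly lower semicontinuous. Fatou's lemma gives (i). ∎

### 6.3 Proof of Theorem 3.1

By Lemma 6.1 with $A^n=0$, for every $\rho$ there is a minimizer among controls bounded by $\rho$. Let $u$ be any such minimizer.

*Step 1: A bound independent of $\rho$.* In this step constants do not depend on $\rho$. Let $Q_t=\int_t^T|u_s|^2ds$, and let $\mathsf C_t$ be the cost incurred after $t$. Compare $u$ with the control that switches to $0$ after time $t$ on an event in $\mathcal G_t$. This gives

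$$E[\mathsf C_t\mid\mathcal G_t]\le T\|\ell\|_\infty+\|\ell_T\|_\infty .$$

As $R$ is positive definite, $E[Q_t\mid\mathcal G_t]\le c_1$ for all $t$. The identity $Q_t^k=k\int_t^T|u_s|^2Q_s^{k-1}ds$ and induction give $E[Q_t^k\mid\mathcal G_t]\le k!\,c_1^k$. Hence $E[e^{Q_t/(2c_1)}\mid\mathcal G_t]\le2$.

Since $|D_xf|\lesssim1+|u|$, there is a constant $c_2$ for which

$$|\Phi_s\Psi_t|^8\exp\Big(-c_2\int_t^s(1+|u_{s'}|)\,ds'\Big),\qquad s\ge t,$$

is a supermartingale. By Cauchy–Schwarz, $E[|\Phi_s\Psi_t|^4\mid\mathcal G_t]$ is bounded.

We may replace $\mathsf C$ by $\mathsf C_t$ in (6) without changing $a_t$, because $\beta$ is an $\mathcal F$-martingale. Now $|\mathsf C_t|\lesssim1+Q_t$ and $|\nabla_xc|\lesssim1+|u|$. The Cauchy–Schwarz inequality and the Itô isometry give $|a_t|\le M_0$, with $M_0$ independent of $\rho$.

*Step 2: Optimality condition.* If $\rho\ge M_0$, then $u+\epsilon(a-u)$ is feasible for $\epsilon\in(0,1)$. By (3),

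$$0\le-\epsilon\|a-u\|^2+O(\epsilon^2).$$

Thus $u=a$ and $|u|\le M_0$. The minimum is therefore the same for all $\rho\ge M_0$, and it equals $J^*$. These conclusions apply to every optimal control.

*Step 3: The orthogonal martingale vanishes.* Let $u$ be optimal. Let $X$ be a real $(\mathcal G,P)$-martingale with $X_0=0$, $|X|\le1/2$ and $[X,I]=0$. Since $1/\bar L$ is the stochastic exponential of $-\int\hat g\cdot dI$, the process $X$ is also a $P_0$-martingale.

Under each measure $(1\pm X_T)P_0$, the process $Y$ remains Brownian. The pair $(x_0,W)$ keeps its law and stays independent of $\mathcal G_T$. We obtain two controls with the same processes $u$ and $\zeta$. Their costs $E[(1\pm X_T)\mathsf C]$ average to $J^*$, so both are optimal.

By Step 2, for almost every $t$,

$$E[(1+X_T)(Ru_t+\zeta_t)]=0,\qquad E[Ru_t+\zeta_t\mid\mathcal G_t]=0 .$$

It follows that $E[(X_T-X_t)\zeta_t]=0$, and right continuity extends this to all $t$. Applying the result to $X$ stopped at $t'$ gives

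$$E[(X_{t'}-X_t)\zeta_t]=0\qquad(t\le t').$$

For the increments over any partition of $[0,T]$, we therefore have

$$-R\sum E[\Delta X\,\Delta a]=\sum E[\Delta X\,\Delta\zeta].$$

As the mesh tends to zero, the left side tends to $-R\,E[X_TM_T]$.

For the right side, recall that $\zeta$ is a sum of products $\xi S$, with $S$ driven by $(W,V)$. We have $[X,V]=[X,I]=0$, and $[X,W]=0$ by independence under $P_0$. Thus $\sum\Delta X\,\Delta S\to0$ in probability. These sums are bounded in $L^4$ by Cauchy–Schwarz and the discrete BDG inequality. The right side therefore tends to zero, and $E[X_TM^\perp_T]=0$.

Finally let $\xi$ be any bounded $\mathcal G_T$-measurable variable. Decompose

$$E[\xi\mid\mathcal G_t]=E[\xi\mid\mathcal G_0]+\int_0^tk\cdot dI+X_t,\qquad[X,I]=0 .$$

The jumps of $X$ are bounded. After stopping and scaling, the preceding argument applies to $X$. Passing to the limit in $L^2$ gives $E[\xi M_T^\perp]=E[X_TM_T^\perp]=0$. Hence $M^\perp=0$. ∎

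### 6.4 Proof of Lemma 3.4

Take the subsequence and the control $u$ from Lemma 6.1. This control is optimal.

*Step 1: $\|u^n-a^n\|\to0$.* In (3), take $v$ of $R$-length $\epsilon$ in the direction of $a^n-u^n$. Since $J(u^n+v)\ge J^*$,

$$E\int_0^T|a^n-u^n|\,dt\lesssim\frac{J(u^n)-J^*}{\epsilon}+\epsilon .$$

The left side thus tends to zero. The fourth moment bound in Lemma 3.1(i) gives convergence in $L^2$.

*Step 2: A discrete pairing.* Given an $(\varepsilon,\Theta)$-step process $\theta$ on the space of $u^n$, set

$$\Xi_k=\int_{k\varepsilon}^{(k+1)\varepsilon}(A^n\theta_k)\,dY .$$

This is a fixed bilinear function of $\theta_k$ and the increment of $Z^n$. On the limit space, define $\Xi_k$ by the same function with $Z$ in place of $Z^n$. For a process $w$, let $\bar w_k$ be its average over the $k$th interval, and put

$$\Gamma(w)=E\sum_k(\bar w_{k+1}-\bar w_{k-1})^\top R\,\Xi_k .$$

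We write $\Gamma^n$ for this quantity on the space of $u^n$. We claim that

$$\Gamma^n(a^n)=E\int_0^T\langle\Sigma^n,A^n\theta\rangle\,ds+O(\Theta\sqrt\varepsilon),\qquad\Gamma(u)=E\int_0^T\langle\Sigma,A\theta\rangle\,ds+O(\Theta\sqrt\varepsilon). \tag{9}$$

Under $P$, Girsanov's theorem gives $\Xi_k=\Xi_k'+O(\Theta\varepsilon)$. Here $\Xi_k'$ is a martingale increment over the $k$th interval, with second moment $O(\Theta^2\varepsilon)$.

By Lemma 3.1(i) and Cauchy–Schwarz, the drift $\mu$ and the $O(\Theta\varepsilon)$ terms contribute $O(\Theta\sqrt\varepsilon)$ in total. What remains is

$$\sum_kE\big[(M_{(k+1)\varepsilon}-M_{k\varepsilon})^\top R\,\Xi'_k\big].$$

For $u^n$, the variable $\Xi_k'$ is an integral against $I$, which gives the first identity in (9).

In the limit, $Z$ may contain noise orthogonal to $I$, created by the oscillation of $A^n$. However, $M=\int\Sigma\,dI$ by Theorem 3.1. Only the covariation of $Z$ with $I$ therefore enters, and Lemma 6.1(ii) gives the second identity.

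*Step 3: Passing to the limit.* Choose $\varepsilon$ so small that the errors in (9) are below $\delta/4$, and approximate $\theta^\circ$ by an $(\varepsilon,\Theta)$-step process $\theta$. Since $\mathsf X$ generates the limit filtration, we can take each $\theta_k$ to be a continuous function of $\mathsf X$ stopped at $(k-1)\varepsilon$. We make the approximation close enough that replacing $\theta^\circ$ by $\theta$ changes each limit integral in the statement by less than $\delta/4$.

Define $\theta^n$ by the same functions of $\mathsf X^n$. With $\varepsilon$ fixed, Step 1 gives $\Gamma^n(a^n)-\Gamma^n(u^n)\to0$. Lemma 6.1(iii) gives $\Gamma^n(u^n)\to\Gamma(u)$. Together with (9), this proves the first inequality.

The second follows from Lemma 6.1(iii) and the convergence of $\int A^n\,ds$ over each $\varepsilon$-interval. ∎

## References

[1] O. Mrani-Zentar, S. Yüksel. Centralized reduction of decentralized stochastic control with general spaces: existence, weak-Feller regularity, and approximate optimality. arXiv:2408.13828.

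[2] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control* 6 (1968).

[3] H. S. Witsenhausen. Separation of estimation and control for discrete time systems. *Proc. IEEE* 59 (1971).

[4] P. Varaiya, J. Walrand. On delayed sharing patterns. *IEEE Trans. Automat. Control* 23 (1978).

[5] J. Ooi, S. Verbout, J. Ludwig, G. Wornell. A separation theorem for periodic sharing information patterns in decentralized control. *IEEE Trans. Automat. Control* 42 (1997).

[6] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Automat. Control* 58 (2013).

[7] R. Radner. Team decision problems. *Ann. Math. Statist.* 33 (1962).

[8] J. Krainak, J. Speyer, S. Marcus. Static team problems, Part II. *IEEE Trans. Automat. Control* 27 (1982).

[9] N. Sandell, M. Athans. Solution of some nonclassical LQG stochastic decision problems. *IEEE Trans. Automat. Control* 19 (1974).

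[10] A. Lamperski, L. Lessard. Optimal decentralized state-feedback control with sparsity and delays. *Automatica* 58 (2015).

[11] L. Ballotta, J. Arbelaiz, V. Gupta, L. Schenato, M. R. Jovanović. The role of communication delays in the optimal control of spatially invariant systems. arXiv:2509.09269.

[12] T. Soleymani, J. S. Baras, K. H. Johansson. Stochastic control with stale information, Part I: fully observable systems. arXiv:1810.10983.

[13] S. Moeller, B. Krishnamachari. A theory of information architecture for networked decisions: freshness, locality, and coordination. arXiv:2609.06351.

[14] H. You, K. Zhang. Joint communication-control strategy optimization with partially nested information structures: the linear-quadratic case. arXiv:2608.13535.

[15] C. D. Charalambous, N. U. Ahmed. Centralized versus decentralized optimization of distributed stochastic differential decision systems with different information structures, Part I. *IEEE Trans. Automat. Control* 62 (2017).

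[16] S. Pradhan, S. Yüksel. Controlled diffusions under full, partial and decentralized information: existence of optimal policies and discrete-time approximations. arXiv:2311.03254.

[17] Y. F. Saporito, J. Zhang. Stochastic control with delayed information and related nonlinear master equation. arXiv:1710.05609.

[18] D. Bertsimas, L. Kogan, A. W. Lo. When is time continuous? *J. Financial Economics* 55 (2000).

[19] M. Fukasawa. Efficient discretization of stochastic integrals. *Finance Stoch.* 18 (2014).

[20] W. H. Fleming, É. Pardoux. Optimal control for partially observed diffusions. *SIAM J. Control Optim.* 20 (1982).

[21] A. Bensoussan. *Stochastic Control of Partially Observable Systems.* Cambridge University Press, 1992.

[22] J. Jacod, M. Yor. Étude des solutions extrémales et représentation intégrale des solutions pour certains problèmes de martingales. *Z. Wahrsch. Verw. Gebiete* 38 (1977).

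[23] A. Bain, D. Crisan. *Fundamentals of Stochastic Filtering.* Springer, 2009.

[24] T. Zhong. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878.
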